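# Exact Minimax Accuracy of Integrated Factor Analysis with Nonparametric Covariate Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view studies usually record covariates along with the primary data. Supervised integrated factor analysis (SIFA) lets these covariates act on the latent factors through unknown smooth functions. In this paper, we determine how much such supervision can achieve. For a joint, individual or partially joint factor, we find the minimax accuracy over Sobolev classes, with exact constants, under orthogonality and incoherence conditions. The number of variables may be any power of the sample size, and the other factors may be arbitrarily strong. Recovery has a sharp phase transition. It occurs where the Baik–Ben Arous–Péché index of the unexplained variation and the Ingster–Ermakov index of the covariate effect sum to one. Above the transition, the accuracy is governed by a Pinsker-type regression problem at a self-consistent noise level. One spectral algorithm attains the optimal accuracy for all scores and loadings, without knowing their smoothness, strength or sharing pattern. Projected principal component analysis misses the threshold by an explicit factor, even with the best cutoff.

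## 1 Introduction

Biomedical studies often measure several high-dimensional data sets on one group of subjects, such as gene expression in several tissues. Integrated factor analysis describes them by a few joint factors and a few factors individual to each view (Lock et al., 2013). Li and Jung (2017) introduced SIFA, in which every factor is a function of auxiliary covariates plus a random effect. They proved identifiability, and their simulations show that covariates improve the estimated loadings and low-rank structure.

This leaves a basic question open. If a covariate effect is known only to be smooth, how weak can a factor be and still be found, and how accurately can it be estimated? Without covariates, the answer is the phase transition of principal component analysis (PCA) (Baik et al., 2005; Paul, 2007). Convergence rates cannot give the supervised answer, because a constant factor in the signal separates informative estimates from useless ones.

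In this paper, we answer the question exactly. Consider a factor with explained variance $\rho^2$ and unexplained variance $\tau^2$, observed on $n$ samples. We show that the transition is at

$$
\frac{n\tau^4}{\bar p}+I_\beta\,\frac{n^2\rho^4}{N\bar p}=1 .
$$

Here $\bar p$ is an effective number of variables, $N$ is the bandwidth of the smoothness class, and $I_\beta$ is an explicit constant. We obtain the minimax accuracy on both sides of this boundary, and an adaptive estimator that attains it. The optimal smoother moves continuously from the testing weights of Ermakov (1990) to the estimation weights of Pinsker (1980) as the signal grows.

Existing theory for supervised and structured factor analysis mainly concerns fixed dimensions or rates. Li et al. (2016) treated linear supervision, and Fan et al. (2016) derived rates for projected PCA. Cai et al. (2021) found minimax rates for constrained principal subspaces, and Lyu and Yuan (2025) showed that weighting helps with weak factors. For multi-view data without covariates, see Yang and Ma (2025) and Song et al. (2026).

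The closest exact results concern weighted PCA (Hong et al., 2023; Baharav et al., 2025) and spiked models with random signals (Miolane, 2017; Barbier and Reeves, 2020; Mergny et al., 2024; Zhang and Mondelli, 2024; Du et al., 2026; Yang et al., 2026). For a fixed Gaussian prior, our fixed-point equation has the form familiar from that work. Those results assume proportional dimensions. Nonparametric supervision violates this assumption, since the covariate effect occupies $N=o(n)$ directions and $N/p$ may tend to zero or infinity. It also calls for a guarantee over a whole function class. To our knowledge, no exact minimax result of this kind was available, even for one factor in one view.

Section 2 gives the model, the theorem and the algorithm. Section 3 examines the phase transition, and Section 4 discusses limitations. The theorem is proved in the supplementary material.

## 2 Supervised Factor Analysis Framework

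### 2.1 Model

The SIFA model for data matrices $Y_k$ of size $n\times p_k$, $k=1,\dots,K$, is

$$
Y_k=U_0V_{0,k}^T+U_kV_k^T+E_k,\qquad U_l=f_l(X)+F_l\quad(l=0,\dots,K).
$$

The columns of the $F_l$ are independent Gaussian white noise, and $E_k$ has independent $\mathcal N(0,\sigma_k^2)$ entries. We condition on $X$, take $\sigma_k$ as known, and rescale so that $\sigma_k=1$. Singling out any one factor gives

$$
Y_k=uv_k^T+U'V_k'^T+E_k,\qquad u=f+\tau\xi,\qquad \xi\sim\mathcal N(0,I_n). \tag{1}
$$

The matrix $U'$ holds the other factors, of which there are at most $r-1$. If the factor is absent from view $k$, then $v_k=0$. We write $Y=(Y_1,\dots,Y_K)$ and $p=\sum_kp_k$, and stack the loadings as $v$ and $V'$.

The covariates determine an orthonormal basis of $\mathbb R^n$ ordered from smooth to rough, such as a Fourier or spline basis. We express the rows of (1) in this basis, which leaves the Gaussian terms unchanged in law. The basis carries roughness weights $0\le w_1\le\dots\le w_n$ such that

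$$
w_{\lceil xN\rceil}\to x^{2\beta}\qquad\text{for every }x>0 .
$$

For example, take a periodic Sobolev ball of order $s$ and radius $L$ in $q$ covariates, with weight $(\rho/L)^2|2\pi\mathbf k|^{2s}$ at frequency $\mathbf k$. Then $\beta=s/q$ and $N=c_q(L/\rho)^{1/\beta}$, where $(2\pi)^qc_q$ is the volume of the unit ball.

The parameter set $\Theta$ consists of all models (1) with the given $\tau$ that satisfy the following conditions.

- **C1.** For each $k$, $V_k'^Tv_k=0$ and $\big|\|v_k\|^2-h_k\big|\le h_k/\log n$.
- **C2.** $\big|\|f\|^2-n\rho^2\big|\le n\rho^2/\log n$ and $\sum_jw_jf_j^2\le\|f\|^2$.
- **C3.** For every $f'$ in the column space of $\mathbb EU'$ and every $\ell\le n$,
$$
\Big|\sum_{j\le\ell}f_jf_j'\Big|\le N^{-1/3}\|f\|\Big(\sum_{j\le\ell}f_j'^2\Big)^{1/2}.
$$

The orthogonal conditions of Li and Jung imply C1. In the original units, $h_k=1/(K\sigma_k^2)$ for a joint factor, and $h_k=1/\sigma_k^2$ in the view of an individual factor. Condition C2 fixes the size and smoothness of the covariate effect.

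Condition C3 prevents other factors from imitating this effect. It holds if they use different basis functions. By Hoeffding's inequality, it also holds with high probability for arbitrary other factors if the $f_j$ have independent random signs and are $O(N^{-1/2}\|f\|)$. The strength and smoothness of the other factors are unrestricted.

*Remark: Some condition like C3 is necessary. If $\tau=0$ and another factor equals $Cf$, the data involve $v$ only through $v+Cv'$.*

Throughout, $n\to\infty$ with $K$, $r$, $\beta>0$ and $(h_1,\dots,h_K)\ne0$ fixed, and $p_k\asymp p$. For some $\epsilon_0>0$, we assume

$$
N,p\ge n^{\epsilon_0},\qquad N=o(n),\qquad p,\ \rho,\ 1/\rho,\ \tau\le n^{1/\epsilon_0}.
$$

### 2.2 Minimax Accuracy

Let $P_{\mathcal S}$ denote projection onto a subspace $\mathcal S$. For a target $a\in\{u,v_k,f\}$, the *minimax accuracy* is

$$
\mathcal A(a)=\sup_{\widehat{\mathcal S}}\ \inf_\Theta\ \mathbb E\,\frac{\|P_{\widehat{\mathcal S}}\,a\|^2}{\|a\|^2}.
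$$

The supremum is over all possibly randomized estimators $\widehat{\mathcal S}$ of dimension at most $r$. For $r=1$, the criterion is the squared cosine between the estimate and the truth.

Smoothness enters the answer through one function,

$$
\Gamma(t)=\inf_S\Gamma_S(t),\qquad \Gamma_S(t)=\int_0^\infty\frac{tS(x)^2}{1+tS(x)}\,dx,
$$

where $S$ ranges over probability densities with $\int x^{2\beta}S\le1$. Section A shows that

$$
\Gamma(t)=\max_{0\le\theta\le1,\ T\ge1}\Big\{\theta(1-T^{-2\beta})-\frac Tt\int_0^1\kappa_{\theta,\beta}^2\Big\},\qquad
\kappa_{\theta,\beta}(y)=\Big(1-\sqrt{1-\theta+\theta y^{2\beta}}\Big)_+ , \tag{2}
$$

and that

$$
\Gamma'(0)=I_\beta:=\frac{2(2\beta+1)}{(4\beta+1)^{1+1/(2\beta)}} .
$$

At $\theta=1$, the function $\kappa_{\theta,\beta}$ is Pinsker's filter. As $\theta\to0$, it becomes proportional to Ermakov's weights $(1-y^{2\beta})_+$.

Now define

$$
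t(R)=\frac{n\rho^2R}{N(1+R\tau^2)},\qquad
\Psi(R)=\frac{n\tau^4R}{1+R\tau^2}+n\rho^2\Big\{1-\frac{1-\Gamma(t(R))}{(1+R\tau^2)^2}\Big\},\qquad
\Phi(Q)=\sum_k\frac{h_k^2Q}{p_k+h_kQ}.
$$

Informally, $\Psi(R)$ is the score energy recoverable when a loading energy $R$ is known, and $\Phi$ goes in the other direction. Both functions are concave and increasing. Let $(Q_*,R_*)$ be the largest solution of

$$
Q=\Psi(R),\qquad R=\Phi(Q). \tag{3}
$$

Finally, put

$$
\frac1{\bar p}=\sum_k\frac{h_k^2}{p_k},\qquad \Lambda_0=\frac{n\tau^4}{\bar p},\qquad \Lambda_1=I_\beta\frac{n^2\rho^4}{N\bar p}.
$$

**Theorem 2.1.** *Under the assumptions of Section 2.1:*

1. *For every view with $h_k>0$,* $\ \mathcal A(v_k)=\dfrac{h_kQ_*}{p_k+h_kQ_*}+o(1)$.
2. $\mathcal A(u)=\dfrac{Q_*}{n(\rho^2+\tau^2)}+o(1)$.
3. *If $\limsup\Lambda_0<1$ and $\liminf\Lambda_1>0$, then* $\mathcal A(f)=\Gamma(t(R_*))+o(1)$.

*The algorithm below attains parts 1 and 2 using only the data, the ordered basis and $r$. It attains part 3 given any cutoff $N'$ with $N\ll N'\ll\sqrt{nN}$.*

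The algorithm is not told which factor was singled out. Its estimated score and loading spaces are therefore simultaneously optimal for all factors satisfying C1–C3, each with its own $(\beta,N,\rho,\tau,h)$.

### 2.3 Algorithm

For an $n\times p$ matrix $A$, write $\widetilde A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. Given positive diagonal matrices $m$ ($n\times n$) and $\mu$ ($p\times p$), set

$$
L(A;m,\mu)=\begin{pmatrix}m^{-1}+(\operatorname{tr}\mu)I_n&0\\0&\mu^{-1}+(\operatorname{tr}m)I_p\end{pmatrix}-\widetilde A .
$$

Here $m$ smooths over the covariates and $\mu$ weights the views. The trace terms correct for using the same noise to fit both scores and loadings. This is a weighted Bethe Hessian (Saade et al., 2014). Du et al. (2026) use related matrices, together with a grid search.

Our *library* contains all weights of the form

$$
m_j=\gamma\{\alpha+\kappa_{\theta,\beta'}(j/J)\},\qquad \mu=\operatorname{blkdiag}(\mu_1I_{p_1},\dots,\mu_KI_{p_K}).
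$$

The parameters $\gamma,\alpha,\theta,\beta',J,\mu_1,\dots,\mu_K$ range over $\{\exp(i/\log n):i\in\mathbb Z,\ |i|\le\log^3n\}$, with $\theta\le1$.

**Algorithm 1.**

1. **Split.** Draw a standard Gaussian matrix $Z$ and put $\delta=1/\log n$. As in data fission (Leiner et al., 2025), form
$$
Y^{(1)}=\frac{Y+\delta Z}{\sqrt{1+\delta^2}},\qquad Y^{(2)}=\frac{Y-Z/\delta}{\sqrt{1+\delta^2}}.
$$
2. **Pool.** For each pair in the library, compute the $r$ lowest eigenvectors of $L(Y^{(1)};m,\mu)$. Let $\mathcal U$ be the span of all their sample parts, and $\mathcal V_k$ the span of their parts in view $k$.
3. **Scores.** Return the top $r$ left singular space of $P_{\mathcal U}Y^{(2)}$.
4. **Loadings.** Return the top $r$ right singular space of $P_{\mathcal U}Y_k^{(2)}P_{\mathcal V_k}$.
5. **Covariate effect.** Repeat step 3 with $\mathcal U$ replaced by its projection onto the first $N'$ coordinates.

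The number of eigenproblems is polylogarithmic in $n$.

## 3 The Phase Transition

**Corollary 3.1.** *Suppose $\Lambda_0\to\lambda_0<1$ and $\Lambda_1\to\lambda_1\in(0,\infty)$. If $\lambda_0+\lambda_1<1$, all three accuracies tend to zero. If $\lambda_0+\lambda_1>1$, then $\liminf\max\{\mathcal A(f),\mathcal A(v_k)\}>0$ whenever $h_k>0$.*

*Proof.* Equation (3) has a positive solution exactly when $\Phi'(0)\Psi'(0)>1$. We have $\Phi'(0)=1/\bar p$ and

$$
\Psi'(0)=n\tau^4+2n\rho^2\tau^2+I_\beta n^2\rho^4/N .
$$

The middle term is $O(\sqrt{N/n})$ times the sum of the others, so $\Phi'(0)\Psi'(0)\to\lambda_0+\lambda_1$. This gives the first claim.

Suppose the solution is positive but both accuracies vanish along a subsequence. Then $Q_*=o(p)$ and $t(R_*)\to0$, and hence $R_*\tau^2\to0$. Both equations in (3) are then asymptotically linear, which forces $\lambda_0+\lambda_1=1$. ∎

For a Sobolev ball, the critical size of the covariate effect is therefore

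$$
\rho_*=\Big\{\frac{(1-\Lambda_0)\,c_qL^{q/s}\,\bar p}{I_{s/q}\,n^2}\Big\}^{s/(4s+q)} .
$$

This is the testing rate of Ingster (1993) with $n$ replaced by $n/\sqrt{\bar p}$. The factor $1-\Lambda_0$ shows that unexplained variation helps, even when it is too weak to be recovered by itself.

Equation (3) simplifies in the following settings.

- **Setting 1** (Fixed signal). Let $\rho,\tau>0$ be fixed and $p\asymp n$. Then $\Psi(R)/n\to\rho^2+R\tau^4/(1+R\tau^2)$. The loadings are partly recoverable for every $\rho>0$, and the limit does not depend on the smoothness.
- **Setting 2** (Many variables). In Corollary 3.1, let $p\gg N$. Then $\mathcal A(v_k)\to0$ and $\mathcal A(f)\to\Gamma(t)$, where $t$ is the largest root of $(1-\lambda_0)I_\beta t=\lambda_1\Gamma(t)$. The covariate effect emerges before the loadings.
- **Setting 3** (Few variables). In Corollary 3.1, let $p\ll N$. Then $\mathcal A(f)\to0$, and for views with equal $h_k$ and $p_k$, $\mathcal A(v_k)\to\{1-1/(\lambda_0+\lambda_1)\}_+$. The loadings emerge first.

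*Remark: Projected PCA does not reach the threshold. Take $K=r=h_1=1$, $\tau=0$ and $N\asymp p$, and keep the first $TN$ rows. Condition C2 allows a fraction $T^{-2\beta}-o(1)$ of the energy to lie just beyond the cutoff. By the rectangular spiked-matrix transition (Benaych-Georges and Nadakuditi, 2012), the singular vectors are then uninformative unless $n^2\rho^4(1-T^{-2\beta})^2>TNp$ in the limit. Even the best $T$ requires*

$$
\Lambda_1>\frac{(2\beta+1)(4\beta+1)}{8\beta^2}.
$$

*For $s=2$ and $q=10$ this bound is $7.875$, whereas Algorithm 1 needs only $\Lambda_1>1$.*

## 4 Discussion

We have determined the minimax value of smooth covariate information in integrated factor analysis. One equation links the phase transition of PCA to the sharp constants of nonparametric testing and estimation.

The result has several limits. It assumes Gaussian noise with known variances, orthogonal loadings and Condition C3. Part 3 covers only factors whose unexplained part is below the classical threshold. The algorithm recovers the spaces containing the factors, but does not label them as joint or individual. Its library was designed for the proof and has not been tested numerically. Exact minimax accuracy under the general, non-orthogonal conditions of Li and Jung is not addressed here.

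## References

Baharav, T. Z., Nicol, P. B., Irizarry, R. A. and Ma, R. (2025). Stacked SVD or SVD stacked? arXiv:2507.22170.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Barbier, J. and Reeves, G. (2020). Information-theoretic limits of a multiview low-rank symmetric spiked matrix model. arXiv:2005.08017.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Cai, T. T., Li, H. and Ma, R. (2021). Optimal structured principal subspace estimation. *J. Mach. Learn. Res.* 22.

Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35.

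Fan, J., Liao, Y. and Wang, W. (2016). Projected principal component analysis in factor models. *Ann. Statist.* 44.

Hong, D., Yang, F., Fessler, J. A. and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.* 5.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives. *Math. Methods Statist.* 2.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120.

Li, G. and Jung, S. (2017). Incorporating covariates into integrated factor analysis of multi-view data. arXiv:1703.05794.

Li, G., Yang, D., Nobel, A. B. and Shen, H. (2016). Supervised singular value decomposition and its asymptotic properties. *J. Multivariate Anal.* 146.

Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7.

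Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.

Mergny, P., Ko, J. and Krzakala, F. (2024). Spectral phase transition and optimal PCA in block-structured spiked models. arXiv:2403.03695.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Pastur, L. and Shcherbina, M. (2011). *Eigenvalue Distribution of Large Random Matrices.* AMS.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Pin, see Pinsker.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*.

Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection. arXiv:2609.05617.

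Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE. arXiv:2501.09336.

Zhang, Y. and Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise. *NeurIPS*.

---

# Supplementary Materials

We work with arbitrary sequences of parameters and pass to subsequences freely. This gives the required uniformity over $\Theta$. "With high probability" means with probability tending to one.

## A The Regression Problem

Call a density $S$ *regular* if it is bounded, nonincreasing and compactly supported, and $\int x^{2\beta}S<1$. We shall use an elementary inequality. If $0<\epsilon\le1$, $\lambda=1+\epsilon$ and $m=Rc/(1+Rc)$, then

$$
\frac{\lambda Rc^2}{1+\lambda Rc}=\frac{\lambda cm}{1+\epsilon m}\le\lambda\Big(cm-\frac\epsilon2cm^2\Big). \tag{S.1}
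$$

**Lemma A.1.** *Formula (2) holds. The function $\Gamma$ is concave and increases to one, and $\Gamma(t)/t$ decreases strictly from $I_\beta$. Let $t_n\ge n^{-O(1)}$ converge in $[0,\infty]$, and put $\nu=n\rho^2/(Nt_n)$.*

*(a) There are filters $\kappa_j=\kappa_{\theta,\beta'}(j/J)$ from the library such that, uniformly under C2,*

$$
\sum_j\{(2\kappa_j-\kappa_j^2)f_j^2-\nu\kappa_j^2\}\ge(1-o(1))\,n\rho^2\Gamma(t_n). \tag{S.2}
$$

*They satisfy $\theta=O(\Gamma(t_n))$ and $J\gtrsim N$, with $J/N$ bounded or diverging as slowly as we wish.*

*(b) For every $\epsilon>0$, some fixed regular $S$ satisfies $\Gamma_S(t_n)\le(1+\epsilon)\Gamma(t_n)$ for large $n$.*

*Proof.* **Duality:** Pointwise,

$$
\frac{tS^2}{1+tS}=\max_\kappa\{(2\kappa-\kappa^2)S-\kappa^2/t\},
$$

with maximizer $tS/(1+tS)$. For $\kappa(x)=\kappa_{\theta,\beta}(x/T)$, we have $2\kappa-\kappa^2=\theta(1-(x/T)^{2\beta})_+$. This proves "$\ge$" in (2).

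Let $\varphi_\theta=\kappa_{\theta,\beta}/(1-\kappa_{\theta,\beta})$. For $0<\theta<1$, choose

$$
T^{2\beta}=\frac{\int\varphi_\theta}{\int y^{2\beta}\varphi_\theta},\qquad t=T\int\varphi_\theta,\qquad S(x)=\varphi_\theta(x/T)/t .
$$

Then $\int S=\int x^{2\beta}S=1$, and equality holds in (2). As $\theta$ runs from 0 to 1, the value $t$ moves continuously from 0 to a limit $\bar t$, which is infinite when $\beta\ge1$.

For $t\ge\bar t$, take $\theta=1$ and choose $T$ so that $\int x^{2\beta}S=1$. Then $\int S\le1$. Placing the missing mass on an interval shrinking to zero gives equality in the limit.

In either case, we can make $S$ regular at arbitrarily small cost. Truncate its height, move the removed mass near zero, and contract its support slightly.

**End Points:** Put $T^{2\beta}=4\beta+1$. The density $S_0\propto(1-(x/T)^{2\beta})_+$ has $\int x^{2\beta}S_0=1$ and $\int S_0^2=I_\beta$. Hence $\Gamma(t)\le I_\beta t$. Taking $\theta=2S_0(0)t$ in (2) gives the matching lower bound as $t\to0$. Taking $\theta=1$ and $T$ large gives $\Gamma(\infty)=1$.

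Concavity is inherited from the $\Gamma_S$. By (S.1) and Cauchy–Schwarz, $\Gamma_S(\lambda t)\le\lambda\{\Gamma_S(t)-\epsilon\Gamma_S(t)^2/2\}$, so $\Gamma(t)/t$ decreases strictly. These constructions prove (b) for every limit of $t_n$.

**Finite Samples:** Use the parameters just chosen, and round $(\theta,\beta,TN)$ to the grid. For fixed $T$, monotonicity of the $w_j$ gives

$$
2\kappa_j-\kappa_j^2\ge\theta\{1-w_jT^{-2\beta}-o(1)\}
$$

uniformly in $j$. Also $\sum_j\kappa_j^2\le J\int\kappa_{\theta,\beta'}^2$. Thus C2 implies (S.2). When $t_n\to\infty$, let $T\to\infty$ slowly. ∎

**Adding the Random Effect:** Given $R>0$, put $\alpha=R\tau^2$, $\nu=(1+\alpha)/R$ and $m_j=(\alpha+\kappa_j)/(1+\alpha)$. Direct expansion gives

$$
(2m_j-m_j^2)(f_j^2+\tau^2)-\frac{m_j^2}R
=\frac{\tau^2\alpha}{1+\alpha}+f_j^2\Big\{1-\frac1{(1+\alpha)^2}\Big\}+\frac{(2\kappa_j-\kappa_j^2)f_j^2-\nu\kappa_j^2}{(1+\alpha)^2}. \tag{S.3}
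$$

Let $\Psi_S$ be $\Psi$ with $\Gamma_S$ in place of $\Gamma$. Its term in braces equals

$$
\int S\,\Big[1-\frac1{(1+R\tau^2)(1+R\tau^2+Rn\rho^2S/N)}\Big].
$$

Therefore $\Psi_S$ and $\Psi=\inf_S\Psi_S$ are concave and increasing.

For regular $S$, put $c_j=\tau^2+(n\rho^2/N)S(j/N)$. Maximizing (S.3) over $\kappa_j$, with $f_j^2=c_j-\tau^2$, and taking Riemann sums gives

$$
\Psi_S^n(R):=\sum_j\frac{Rc_j^2}{1+Rc_j}=(1+o(1))\Psi_S(R)\quad\text{uniformly in }R. \tag{S.4}
$$

**Orders of Magnitude:** Suppose $Q=\Psi(R)$ and put $D=QR$. Since $\Gamma(t)\asymp\min(1,t)$, the definition of $\Psi$ gives

$$
\frac{n\rho^2}Q\lesssim1+\sqrt{N/D},\qquad \frac{\tau^2}Q\lesssim\frac1n+\frac1{\sqrt{nD}} . \tag{S.5}
$$

We also have $n\rho^2\Gamma(t(R))\le Q\le R\Psi'(0)\lesssim Rn^2(\rho^2+\tau^2)^2/N$. Consequently,

$$
D\gtrsim N\quad\text{if}\quad Q\gtrsim n(\rho^2+\tau^2)\ \text{ or }\ t(R)\gtrsim1 . \tag{S.6}
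$$

Under the assumptions of part 3, using $Q_*\le n\rho^2+\Lambda_0Q_*$, we get

$$
\frac{\tau^2}{n\rho^2}\lesssim\frac1{\sqrt{nN}},\qquad Q_*\lesssim n\rho^2 . \tag{S.7}
$$

## B The Noise Matrix

Let $g=\operatorname{blkdiag}(m,\mu)$ be positive and diagonal. Put $s_1=\operatorname{tr}m^2/D$ and $s_2=\operatorname{tr}\mu^2/D$, and define

$$
\Sigma=D^{-1}\operatorname{blkdiag}\{(\operatorname{tr}\mu)I_n,(\operatorname{tr}m)I_p\},\qquad
L_0=g^{-1}+\Sigma-D^{-1/2}\widetilde E,\qquad G=L_0^{-1}.
$$

The next lemma places no restriction on $n/D$ or $p/D$. Its proof combines Gaussian comparison, as used for related matrices by Du et al. (2026), with the resolvent method described by Pastur and Shcherbina (2011).

**Lemma B.1.** *Suppose $D\to\infty$, the quantities $\|g\|,s_1,s_2$ are bounded, and $\limsup s_1s_2<1$. Then $L_0\succeq cI$ with high probability, for some $c>0$. For deterministic vectors $a,b$ and a bounded diagonal $B=\operatorname{blkdiag}(B_1,B_2)$,*

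$$
a^TGb=a^Tgb+o_P(\|ga\|\|gb\|), \tag{S.8}
$$

$$
a^TGBGb=a^Tg(B+\Omega)gb+o_P(\|ga\|\|gb\|). \tag{S.9}
$$

*Here $\Omega=\operatorname{blkdiag}(\omega_1I_n,\omega_2I_p)$ is determined by*

$$
\omega_1=\operatorname{tr}(B_2\mu^2)/D+s_2\omega_2,\qquad \omega_2=\operatorname{tr}(B_1m^2)/D+s_1\omega_1 .
$$

*Proof.* **Positivity:** Let $\xi_0,\xi_1,\xi_2$ be independent standard Gaussians of dimensions $1,n,p$. For $(a,b)\in\mathbb R^n\times\mathbb R^p$, consider

$$
X=a^TEb+\xi_0\|a\|\|b\|,\qquad X'=\|b\|\,\xi_1^Ta+\|a\|\,\xi_2^Tb .
$$

These processes have equal variances. The covariance of $X$ exceeds that of $X'$ by

$$
(\|a\|\|a'\|-a^Ta')(\|b\|\|b'\|-b^Tb')\ge0 .
$$

By Slepian's inequality, $X$ is no more likely than $X'$ to exceed a given continuous function somewhere on the unit sphere. Dropping $\xi_0$ costs a factor of two.

Choose $\eta_1,\eta_2>0$ with $\lim s_2\eta_2<\eta_1$ and $\lim s_1\eta_1<\eta_2$, and scale both to be small. Put $m'=(m^{-1}-\eta_1I)^{-1}$ and $\mu'=(\mu^{-1}-\eta_2I)^{-1}$. Then

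$$
2D^{-1/2}X'\le a^Tm'^{-1}a+\|b\|^2\frac{\xi_1^Tm'\xi_1}D+b^T\mu'^{-1}b+\|a\|^2\frac{\xi_2^T\mu'\xi_2}D .
$$

By Chebyshev's inequality,

$$
\xi_1^Tm'\xi_1/D=\operatorname{tr}m/D+s_1\eta_1+O(\eta_1^2)+o_P(1),
$$

and similarly for $\mu'$. With high probability, the right side is thus at most the quadratic form of $g^{-1}+\Sigma-cI$. This proves positivity.

**Mean of the Resolvent:** By linearity, assume $I\preceq B\preceq2I$. Fix a small $\eta>0$, and for $\zeta\in[0,1]$ let

$$
H=(g^{-1}+\zeta\Sigma-\sqrt{\zeta/D}\,\widetilde E+\mathrm i\eta B)^{-1}.
$$

For real $a$,

$$
\|H\|\le1/\eta,\qquad \eta\|Ha\|^2\le|\operatorname{Im}a^THa| . \tag{S.10}
$$

Sign changes of the rows and columns of $E$ show that $\mathbb EH$ is diagonal. Let $j$ index samples and $i$ index variables. Put

$$
\delta_1=\frac1D\sum_j(\mathbb EH_{jj}-m_j),\qquad \delta_2=\frac1D\sum_i(\mathbb EH_{ii}-\mu_{ii}),\qquad \delta=|\delta_1|+|\delta_2| .
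$$

Gaussian integration by parts gives $(m_j^{-1}+\mathrm i\eta B_{jj}-\zeta\delta_2)\,\mathbb EH_{jj}=1+\varepsilon_j$, where

$$
\varepsilon_j=\frac\zeta D\,\mathbb E\Big\{H_{jj}\sum_i(H_{ii}-\mathbb EH_{ii})+\sum_iH_{ij}^2\Big\}.
$$

Suppose for now that $\delta\le c_0$, a small constant independent of $\eta$. Then (S.10) gives $\mathbb E\|H\|_F^2\le c_0D/\eta$. The Gaussian Poincaré inequality yields

$$
\operatorname{Var}\Big(\sum_iH_{ii}\Big)\le\frac4{D\eta^2}\,\mathbb E\|H\|_F^2=O_\eta(1).
$$

Let $\chi_j$ be the expected squared norm of column $j$ of $H$. It follows that $\varepsilon_j=O_\eta(\sqrt{\chi_j}/D)$. On the other hand, (S.10) gives

$$
\eta\chi_j\le|\mathbb EH_{jj}-m_j|\lesssim m_j^2+m_j|\varepsilon_j| .
$$

Hence $\chi_j=O_\eta(m_j^2)$, and

$$
\mathbb EH_{jj}-m_j=m_j^2\{\zeta\delta_2-\mathrm i\eta B_{jj}+O((\delta+\eta)^2)+O_\eta(1/D)\}. \tag{S.11}
$$

The analogous formula holds for the variables. Summing both and using $\limsup s_1s_2<1$, we get $\delta\le C(\eta+\delta^2)+o(1)$. For small $c_0$ and $\eta$, this implies $\delta\le3C\eta<c_0$.

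At $\zeta=0$ we have $\delta=O(\eta)$ directly. By continuity in $\zeta$, the provisional assumption therefore holds on all of $[0,1]$. At $\zeta=1$, solving the two summed equations gives

$$
\mathbb EH=g-\mathrm i\eta\,g(B+\Omega)g+g\,\mathcal E g,\qquad \|\mathcal E\|=O(\eta^2)+o(1). \tag{S.12}
$$

**Fluctuations:** The Poincaré inequality gives $\operatorname{Var}(a^THb)\le4\,\mathbb E\|Ha\|^2\|Hb\|^2/D$. By (S.10) and (S.12),

$$
\mathbb E\|Ha\|^4\le C\|ga\|^4+\frac4{D\eta^2}\mathbb E\|Ha\|^4 .
$$

Thus $\mathbb E\|Ha\|^4\lesssim\|ga\|^4$, and $a^T(H-\mathbb EH)b=o_P(\|ga\|\|gb\|)$. Applying (S.10) again, $\|Ha\|\le C\|ga\|$ with high probability, where $C$ does not depend on $\eta$.

On the event $L_0\succeq cI$, we have $\|H\|\le1/c$, $\|Ga\|\le2\|Ha\|$ for small $\eta$, and

$$
H=G-\mathrm i\eta\,GBG-\eta^2GBHBG .
$$

Compare real and imaginary parts with (S.12). Letting $n\to\infty$ and then $\eta\to0$ proves (S.8) and (S.9). ∎

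Both formulas hold uniformly on any deterministic subspace of bounded dimension. To see this, apply them to a basis orthonormal for the norm $\|g\,\cdot\|$. Taking $B=I$ shows that $\|Gb\|\asymp\|gb\|$ on such a subspace, with high probability.

Given $Q,R>0$ and $D=QR$, we shall use *normalized units*: divide $u$ by $\sqrt Q$, $v$ by $\sqrt R$ and the data by $\sqrt D$. Pad $u$ and $v$ with zeros to obtain $\bar u,\bar v\in\mathbb R^{n+p}$, and put $z=\bar u+\bar v$. With $M$ the total signal, let $L=L_0-\widetilde M$. Then $\sqrt D\,L$ is the matrix of Section 2.3 with weights $g/\sqrt D$.

## C Proof of Theorem 2.1: Attainability

### C.1 Eigenvectors for Given Weights

**Proposition C.1.** *Let $M=uv^T+U'V'^T$ be deterministic, $D\to\infty$ and $\|g\|=O(1)$. Suppose that $\liminf\|gz\|>0$ and*

$$
u^Tmu\to1,\quad v^T\mu v\to1,\quad \|mu\|^2+s_1\le1+o(1),\quad \|\mu v\|^2+s_2\le1+o(1). \tag{S.13}
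$$

*Suppose also that $V'^T\mu v=V'^T\mu^2v=0$ and that, uniformly over $u'\in\operatorname{col}(U')$,*

$$
u'^Tmu=o(\|mu'\|),\qquad u'^Tm^2u=o(\|mu'\|\|mu\|). \tag{S.14}
$$

*Then the span of the $r$ lowest eigenvectors of $L$ contains a vector $\hat z$ with $\|g(\widetilde M\hat z-z)\|=o_P(1)$. For every coordinate projection $B$, it satisfies*

$$
z^TB\hat z=z^TBgz+o_P(1+\|Bz\|),\qquad \|B\hat z\|^2\le\|Bgz\|^2+\operatorname{tr}(Bg^2)/D+o_P(1). \tag{S.15}
$$

*Proof.* One of $\|mu\|$ and $\|\mu v\|$ is bounded away from zero. So $\limsup s_1s_2<1$, and Lemma B.1 applies. We treat $\|mu\|\gtrsim1$; for the other case, exchange $\bar u$ and $\bar v$.

Let $\mathcal B$ consist of the vectors $b=b_1\bar u+b_2\bar v+b'$ with $b'\in\operatorname{col}(U')\oplus\operatorname{col}(V')$. By the orthogonality assumptions,

$$
\|gb\|^2=(1+o(1))(b_1^2\|mu\|^2+b_2^2\|\mu v\|^2+\|gb'\|^2).
$$

Put $\lambda=v^T\mu v$, $z_0=\lambda\bar u+\bar v$ and $\ell(b)=b_1+\lambda b_2-b^TGz_0$. By (S.8), uniformly on $\mathcal B$,

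$$
\ell(b)=b_1(1-\lambda u^Tmu)-b'^Tgz_0+o_P(\|gb\|)=o_P(\|Gb\|).
$$

There is therefore a vector $e$ with $\|e\|=o_P(1)$ and $b^TGe=\ell(b)$ on $\mathcal B$.

Set $z_1=G(z_0+e)$. Then $\bar u^Tz_1=1$, $\bar v^Tz_1=\lambda$ and $b'^Tz_1=0$ exactly. It follows that $\widetilde Mz_1=z_0$ and $Lz_1=e$, however strong the other factors are.

The matrix $\widetilde M$ has at most $r$ positive eigenvalues. Hence all but the $r$ lowest eigenvalues of $L$ are at least $c$. Let $z_2$ be the component of $z_1$ along these remaining eigenvectors. Then $z_2$ and $Lz_2$ are $o_P(1)$ in norm, and so is $G\widetilde Mz_2=z_2-GLz_2$. Since $\widetilde Mz_2\in\mathcal B$, we get $\|g\widetilde Mz_2\|=o_P(1)$.

Thus $\hat z=z_1-z_2$ has the first property, and $\|\hat z-Gz\|=o_P(1)$. Equations (S.8) and (S.9) now give (S.15), because

$$
z^Tg\Omega gz\le\omega_1(1-s_1)+\omega_2(1-s_2)+o(1)=\operatorname{tr}(Bg^2)/D+o(1).\qquad∎
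$$

### C.2 Analysis of Algorithm 1

Fix a target, and assume that its claimed accuracy is bounded away from zero, since otherwise there is nothing to prove. Take $(Q,R)=(Q_*,R_*)$. For the target $v_k$ we have $Q\gtrsim p$ and $R\asymp1$. Together with (S.6), this gives $D\gtrsim n^{\epsilon_0}$ in all cases.

The two copies in step 1 have independent noise, with standard deviations 1 and $\log n$. Their common signal is the original one times $1+o(1)$, and we absorb this factor into the loadings.

**Choice of Weights:** Let $\kappa$ be the filter of Lemma A.1(a) for $t(R)$. In the original units, set

$$
m_j^0=\frac{\alpha+\kappa_j}{1+\alpha},\qquad A=\frac{\mathbb E\,u^Tm^0u}Q,\qquad m=\frac{m^0}A,\qquad \mu_k=\frac{h_kQ}{p_k+h_kQ},
$$

where $\alpha=R\tau^2$. Summing (S.3) and using (S.2) gives

$$
2A-\mathbb E\|m^0u\|^2/Q-\operatorname{tr}(m^0)^2/D\ge1-o(1).
$$

So $A\ge1/2-o(1)$, and $m$ is bounded. Since $A^2\ge2A-1$, the conditions on $u$ in (S.13) hold in expectation after normalization. They hold in probability because the variances are $O(\tau^2/Q)=o(1)$. The conditions on $v$ follow from

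$$
\sum_kh_k\mu_k=\sum_k\mu_k^2(h_k+p_k/Q)=R .
$$

Now round $g/\sqrt D$ to the library, raising any parameter below the grid to its smallest element. All other quantities are polynomially bounded, so (S.13) is preserved. From here on we use normalized units, also for $f$ and $\tau$.

**Other Factors:** Condition C1 gives the orthogonality of the loadings. By (S.2), Cauchy–Schwarz and $\kappa_1\le\theta\lesssim\Gamma(t(R))$, we have $\|\kappa f\|\gtrsim\kappa_1\|f\|$. As $J\gtrsim N$, it follows that

$$
\|mf\|\gtrsim m_1\|f\|,\qquad \operatorname{tr}m^2\gtrsim Nm_1^2 .
$$

Write $u'=f'+\tau'\xi'$. Uniformly over $\operatorname{col}(U')$,

$$
\|mu'\|^2=(1+o_P(1))(\|mf'\|^2+\tau'^2\operatorname{tr}m^2),
$$

and likewise for $u$.

Since $m$ is nonincreasing, the partial sum in C3 is at most $N^{-1/3}\|f\|\|mf'\|/m_\ell$. Summation by parts gives

$$
|f'^Tmf|\le N^{-1/3}\{1+\log(m_1/m_n)\}\|f\|\|mf'\|,\qquad |f'^Tm^2f|\le2N^{-1/3}m_1\|f\|\|mf'\| .
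$$

Here $\log(m_1/m_n)=O(\log^2n)$, while (S.5) gives $\|f\|\lesssim N^{1/4}$ and $\tau\to0$.

The random terms of $u'^Tmu$ are $O_P\{(\tau+N^{-1/2}\|f\|)\|mu'\|\}$. Those of $u'^Tm^2u$ are $O_P(N^{-1/2}\|mu'\|\|mu\|)$. Thus (S.14) holds in probability.

**Nondegeneracy:** It remains to check that $\|gz\|\gtrsim1$.

- For $v_k$, we have $\mu_k\asymp1$ and $\|v_k\|\asymp1$.
- For $u$, we have $\|u\|\lesssim1$ with high probability, so $\|mu\|\ge u^Tmu/\|u\|\gtrsim1$.
- For $f$, take $J\le N'$. By (S.7), $\|f\|\asymp1$ and $A\le\|f\|^2+1+N'\tau^2=O(1)$. Also $\|m^0f\|\ge\|\kappa f\|\gtrsim1$.

We may therefore apply Proposition C.1 conditionally on the factors.

**Pooled Spaces:** For $b\in\mathcal S$, we have $\|P_{\mathcal S}a\|^2\ge2a^Tb-\|b\|^2$. Take $b$ to be the relevant block of $\hat z$ and use (S.15). For the targets $u$ and $v_k$ respectively,

$$
\|P_{\mathcal U}u\|^2\ge1-o_P(1),\qquad \|P_{\mathcal V_k}v_k\|^2\ge h_k\mu_k/R-o_P(1).
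$$

For $f$, let $B$ project onto the first $N'$ sample coordinates, and take $b=AB\hat z$. Summing (S.3) over $j\le N'$ and using (S.2) gives

$$
\|P_{B\mathcal U}u\|^2\ge\Gamma(t(R))\|f\|^2-o_P(1).
$$

Moreover, $\|Bu-f\|=o_P(1)$ by C2 and (S.7). The pooled spaces thus have the claimed accuracies.

**Reduction to Rank $r$:** The pooled spaces have dimension at most $d=(\log n)^{O(1)}$, and they are independent of the noise in $Y^{(2)}$. Let $\widehat P$ project onto the output.

In step 4, the projected noise has norm $O_P(d\log n/\sqrt D)=o_P(1)$. Hence

$$
\|(I-\widehat P)P_{\mathcal V_k}M_k^TP_{\mathcal U}\|=o_P(1).
$$

The sample part $\hat u$ of $\hat z$ has norm $O_P(1)$. Since $\mu_k\asymp1$, Proposition C.1 gives $M_k^T\hat u=v_k+o_P(1)$. Therefore $\|(I-\widehat P)P_{\mathcal V_k}v_k\|=o_P(1)$.

For step 3, return to the original units. Split the noise in $P_{\mathcal U}Y^{(2)}$ as $W_1+W_2$, along and orthogonal to the row space of $M$. On $\mathcal U$, the Gram matrix is a multiple of the identity plus

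$$
(P_{\mathcal U}M+W_1)(P_{\mathcal U}M+W_1)^T+W,\qquad W=W_2W_2^T-\mathbb EW_2W_2^T .
$$

The first term has rank at most $r$, and $\|W_1\|^2+\|W\|=O_P(d\sqrt p\log^2n)$. Weyl's inequality gives $\|(I-\widehat P)(P_{\mathcal U}M+W_1)\|^2\le2\|W\|$.

Now $Mv=\|v\|^2u$ by C1, and $Q^2\ge D\bar p$ because $R\le Q/\bar p$. It follows that $\|(I-\widehat P)P_{\mathcal U}u\|^2=o_P(Q)$. Step 5 is identical, with $B\mathcal U$ in place of $\mathcal U$.

The reduction therefore loses only $o_P(1)$ in accuracy. The criterion is bounded, so the bounds also hold in expectation. ∎

## D Proof of Theorem 2.1: The Converse

### D.1 A Bound under Gaussian Priors

We add Gaussian side information, a standard device for spiked models (see Miolane, 2017). We then show that a single linear statistic accounts for everything an estimator can capture.

**Proposition D.1.** *Let $Y=uv^T+D^{-1/2}E$, where $z\sim\mathcal N(0,\pi/D)$ and $\pi=\operatorname{blkdiag}(\pi_1,\pi_2)$ is diagonal. Put*

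$$
g=\pi(I+\pi)^{-1},\qquad a_1=\operatorname{tr}(\pi_1m)/D,\qquad a_2=\operatorname{tr}(\pi_2\mu)/D .
$$

*Suppose $D\to\infty$, $\|\pi\|=o(D)$ and $\limsup\max(a_1,a_2)<1$. Then, for any coordinate projection $B$ and any estimator $\widehat{\mathcal S}$ of bounded dimension,*

$$
\|P_{\widehat{\mathcal S}}Bz\|^2\le\operatorname{tr}(B\pi g)/D+o_P(1).
$$

*Proof.* Rows and columns with zero prior variance are independent noise and may be removed.

**Posterior:** Let $C=\operatorname{blkdiag}\{(1-a_2)I,(1-a_1)I\}$. Give the estimator the extra observation $y=Cz+(C/D)^{1/2}\xi'$, with $\xi'$ an independent standard Gaussian vector. The posterior density is proportional to $e^{-D\mathcal H(z)}$, where

$$
\mathcal H(z)=\tfrac12z^T(\pi^{-1}+C)z-y^Tz-u^TYv+\tfrac12\|u\|^2\|v\|^2 .
$$

Put $\delta_u=\|u\|^2-\mathbb E\|u\|^2$, and define $\delta_v$ likewise. Their variances are at most $2(1+\|\pi\|)/D\to0$.

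Since $\pi=g+\pi g$, we have $\mathbb E\|u\|^2=a_1+\operatorname{tr}m/D$ and $\mathbb E\|v\|^2=a_2+\operatorname{tr}\mu/D$. Hence, up to a constant,

$$
\mathcal H(z)=\tfrac12z^TLz-y^Tz+\tfrac12\delta_u\delta_v,\qquad L=g^{-1}+\Sigma-\widetilde Y . \tag{S.16}
$$

Since $s_i\le a_i$, Lemma B.1 applies conditionally on $(z,\xi')$. It gives

$$
\bar u^TG\bar u=a_1+o_P(1),\qquad \bar v^TG\bar v=a_2+o_P(1),\qquad \bar u^TG\bar v=o_P(1).
$$

So $\|G^{1/2}\widetilde MG^{1/2}\|\le\sqrt{a_1a_2}+o_P(1)$, and $L\succeq cL_0$ with high probability. In particular, $\|L^{-1}\|$, $\|L^{-1}\bar u\|$ and $\|L^{-1}\bar v\|$ are bounded with high probability.

**Linear Statistic:** Put $\check z=L^{-1}y$. Let $\phi$ be any statistic with $\|\phi\|\le1$, and let $\psi=L^{-1}\phi$. Translating the posterior integral gives, for every real $\eta$,

$$
\mathbb E\exp[-D\{\mathcal H(z+\eta\psi)-\mathcal H(z)\}]=1 .
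$$

By (S.16), with high probability the difference in braces is $\eta\,\psi^T\nabla\mathcal H(z)+O(\eta^2)$ for $|\eta|\le1$. Markov's inequality with $\eta=\pm D^{-1/2}$ then gives $\psi^T\nabla\mathcal H(z)=O_P(D^{-1/2})$.

Since $\nabla\mathcal H(z)=Lz-y+\delta_v\bar u+\delta_u\bar v$, we conclude that

$$
\phi^T(z-\check z)=o_P(1). \tag{S.17}
$$

**Its Norm:** We have

$$
\check z=G\{y+(\bar v^T\check z)\bar u+(\bar u^T\check z)\bar v\},\qquad \|gy\|=O_P(1).
$$

By (S.8), the two inner products solve, up to $o_P(1)$ errors in the coefficients,

$$
\bar u^T\check z=a_1(1-a_2+\bar v^T\check z),\qquad \bar v^T\check z=a_2(1-a_1+\bar u^T\check z).
$$

This system has determinant $1-a_1a_2\gtrsim1$ and solution $(a_1,a_2)$. Hence $\|\check z\|=O_P(1)$, and

$$
z^TB\check z=z^TBgz+o_P(1)=\operatorname{tr}(B\pi g)/D+o_P(1).
$$

Taking $\phi$ proportional to $B\check z$ in (S.17) shows that $\|B\check z\|^2$ has the same value up to $o_P(1)$. Finally, apply (S.17) to $B\phi_l$, where the $\phi_l$ form an orthonormal basis of $\widehat{\mathcal S}$. This gives $\|P_{\widehat{\mathcal S}}Bz\|\le\|B\check z\|+o_P(1)$. ∎

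### D.2 The Least Favorable Prior

Set the other factors to zero. For a regular $S$, draw independently

$$
f_j\sim\mathcal N\{0,(n\rho^2/N)S(j/N)\},\qquad v_k\sim\mathcal N\{0,(h_k/p_k)I\}.
$$

This prior lies in $\Theta$ with high probability, so it suffices to bound the prior mean of the accuracy. The scores $u_j$ are independent Gaussians with the variances $c_j$ of (S.4).

**A Point above the Fixed Point:** Fix a small $\epsilon>0$, and define $(Q_1,R_1)$ according to the target.

- For $v_k$, take $Q_1=\max(Q_*,\epsilon p)$ and $R_1=\Phi(Q_1)$.
- For $u$, take the least $R_1\ge R_*$ with $\Psi(R_1)\ge\epsilon n(\rho^2+\tau^2)$, and put $Q_1=\Psi(R_1)$.
- For $f$, take the least $R_1\ge R_*$ with $\Gamma(t(R_1))\ge\epsilon$, and put $Q_1=\Psi(R_1)$. Such a point exists by (S.7).

By concavity, $\Psi(R_1)\le Q_1$ and $\Phi(Q_1)\le R_1$. The formula in the theorem increases by $O(\epsilon)$ when evaluated at $(Q_1,R_1)$. Also $Q_1R_1\to\infty$, directly in the first case and by (S.6) in the others.

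For the target $f$, we may assume that $t(R_1)$ is bounded, since otherwise the claimed accuracy tends to one. Then (S.7) gives $R_1\tau^2\to0$ and $R_1\lesssim N/(n\rho^2)$. As $\Lambda_0\lesssim\Lambda_1$,

$$
Q_1\le n\rho^2+n\tau^4R_1\lesssim n\rho^2 .
$$

**Strict Inequalities:** By Lemma A.1(b), choose $S$ with $\Gamma_S(t(R_1))\le(1+\epsilon')\Gamma(t(R_1))$, where $\epsilon'$ is specified below. Put $m_j=R_1c_j/(1+R_1c_j)$.

For the targets $u$ and $f$, we have $\sum_jc_jm_j^2\gtrsim Q_1$. This follows from Cauchy–Schwarz, applied over all $j$ for $u$ and over the support of $S(j/N)$ for $f$. For $v_k$, the corresponding bound $\sum_lh_l\mu_l^2\gtrsim R_1$ follows from $Q_1\ge\epsilon p$. The constants do not depend on $S$.

Take $\epsilon'$ small compared with these constants, and put $\lambda=1+\epsilon$. By (S.1) and (S.4), one of the ratios

$$
\frac{\Psi_S^n(\lambda R_1)}{\lambda Q_1},\qquad \frac{\Phi(\lambda Q_1)}{\lambda R_1}
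$$

is at most $1-3c$, and the other is at most $1+c/2$, for some fixed $c\in(0,\epsilon)$.

Multiply the coordinate in the denominator of the latter ratio by $1+c$. By concavity, the resulting pair $(Q,R)\le\lambda^2(Q_1,R_1)$ satisfies

$$
\limsup\Psi_S^n(R)/Q<1,\qquad \limsup\Phi(Q)/R<1 .
$$

**Conclusion:** In normalized units, the entries of $\pi$ are $Rc_j$ and $Qh_k/p_k$, and the last two ratios are $a_1$ and $a_2$. On each side, a diverging number of entries lie within a factor of two of the largest. Since $\operatorname{tr}\{\pi^2(I+\pi)^{-1}\}\le2D$, it follows that $\|\pi\|=o(D)$.

Proposition D.1 therefore applies. For the targets $v_k$ and $u$ respectively, it gives, in the original units,

$$
\|P_{\widehat{\mathcal S}}v_k\|^2\le\frac{h_k^2Q}{p_k+h_kQ}+o_P(1),\qquad \|P_{\widehat{\mathcal S}}u\|^2\le Q\{1+o_P(1)\}.
$$

For $f$, let $B$ project onto the support of $S(j/N)$. By (S.7), $\|Bu-f\|^2=o_P(n\rho^2)$. Using $Q\lesssim n\rho^2$ and $R\tau^2\to0$, we obtain

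$$
\|P_{\widehat{\mathcal S}}f\|^2\le n\rho^2\{\Gamma_S(t(R))+o_P(1)\}.
$$

Divide each bound by the squared norm of its target. By concavity, the result exceeds the value in Theorem 2.1 by at most $O(\epsilon)+o_P(1)$. Taking expectations and letting $\epsilon\to0$ completes the proof. ∎
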